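# Transfer in Place of Exploration: A Sharp Threshold for Logarithmic Regret in Generic LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must control an unknown Linear Quadratic Gaussian (LQG) system with $n$ states, $m\le n$ inputs and $l\le n$ outputs for $T$ steps, under a known positive definite cost on inputs and outputs. No demonstration of this task is available. The learner has only watched $N$ experts control the same system optimally for other, unknown costs, each for $n(l+2)$ exactly recorded samples. We prove that, for almost every system and choice of the experts' costs, the local minimax regret is $\Theta(\log T)$ if $Nl\ge m$ and $\Theta(\sqrt T)$ if $Nl<m$. Thus, when $l\ge m$, one short demonstration of an unrelated task reduces the regret exponentially. The logarithmic rate holds uniformly on every compact set of nondegenerate instances that satisfy an explicit rank condition at the poles of the Kalman filter. If the recorded inputs carry Gaussian noise of size $\sigma\le1$, and the demonstrations have a fixed length of at least $4n(nl+2)$, the generic local rate for $Nl\ge m$ is $\Theta(\log T+\min\{\sigma^2T,\sqrt T\})$.

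## I. Introduction

A controller that learns a system while operating it usually has to explore. Data collected under the optimal feedback do not show how the system would respond to other inputs, and the probing that repairs this typically costs a regret of order $\sqrt T$ over $T$ steps. Demonstrations are another source of information. Guo, Al Makdah, Krishnan and Pasqualetti [1] showed that an LQG controller can be copied exactly from a short expert trajectory, and that controllers for different costs share an estimation module. For single-input systems, learning this module from source tasks shortens the demonstration needed for a target task by a factor of about $(l+2)/2$. An expert for the target task is still required.

This paper asks what source demonstrations are worth when nobody can demonstrate the target task. We find that they can replace almost all exploration. An expert's Kalman filter accounts for the effect of the expert's own inputs, and the expert's actions are exact functions of its measurements. A finite demonstration therefore yields exact equations on the plant, even though the plant is noisy and the expert's cost is unknown. We determine when these equations supply the information that optimal feedback hides.

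**Related work.** Exact imitation of LQG controllers is studied in [1], [2], and multi-task imitation of state feedback in [3]. These works use demonstrations of the target task. The loss of identifiability under optimal feedback is classical [4]. It leads to $\sqrt T$ lower bounds for state feedback [5] and for classes of partially observed systems [6], and regret $\tilde O(\sqrt T)$ is attainable [7].

Polylogarithmic regret is possible when a system matrix is known [8], with suitable side information or hints [9], [10], with a given representation of the dynamics [11], or when the benchmark controller is persistently exciting [12]. Recent work ties the boundary between the two rates to identifiability of the optimal controller [13], [14], and classifies minimax LQG rates over a prescribed parameter set [15]. The principle that identifiability governs regret is due to this literature, where the helpful structure is assumed. Here the plant is unstructured, and the question is which constraints finite demonstrations impose.

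Our threshold agrees with the classical count of $1+m/l$ regulators for closed-loop identification [16]. There, every regulator is observed for an unbounded time. Here, all but the learner's own are observed for a fixed time.

**Contribution of the paper.** We assume throughout that the order and horizon are known, that $m,l\le n$, and that the target cost is a known positive definite form in the inputs and outputs. First, we prove that at almost every instance exactly $\lceil m/l\rceil$ noise-free records of source tasks are needed to move the local minimax regret from $\Theta(\sqrt T)$ to $\Theta(\log T)$. Second, we give a rank condition under which one policy attains logarithmic regret on any given compact set of nondegenerate instances. The policy probes for only $O(\log T)$ steps. Third, above the threshold, we find the generic local minimax rate for sufficiently long demonstrations of fixed length whose inputs are recorded with Gaussian noise. Constants depend on the set of instances and are not made explicit.

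## II. Problem formulation and preliminary results

The plant is
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^l$ and $m,l\le n$. The noises are independent, white and Gaussian, with covariances $W,V\succ0$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. Let $\Pi$ be the steady-state prediction error covariance of the state, and put
$$
\Sigma=C\Pi C^\top+V,\quad G=\Pi C^\top\Sigma^{-1},\quad E=(I-GC)A,\quad F=(I-GC)B .
$$
Then $E$ is stable and $I-GC$ is invertible. Every run starts from $x(0)\sim\mathcal N(0,\Pi)$. With $\hat x(-1)=0$ and $u(-1)=0$, the Kalman estimate satisfies
$$
\begin{aligned}
\hat x(t+1)&=E\hat x(t)+Fu(t)+Gy(t+1),\\
y(t+1)&=C\big(A\hat x(t)+Bu(t)\big)+e(t+1).
\end{aligned} \tag{2}
$$
Under any causal policy, $e(t)\sim\mathcal N(0,\Sigma)$ is independent of the past of $\zeta=(u,y)$.

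There are $N\ge1$ source tasks. Expert $i$ applies $u=K_i\hat x$, where $K_i$ is the Linear Quadratic Regulator (LQR) gain for unknown state and input weights $Q_i,R_i\succ0$. Its demonstration consists of $\zeta(0),\dots,\zeta(T_s-1)$ from an independent run. An *instance* is a tuple
$$
\omega=(A,B,C,W,V,Q_1,R_1,\dots,Q_N,R_N),
$$
and $\Omega$ is the open set of all instances.

The target task has known weights $Q,R\succ0$ on $y$ and $u$. Let $P$ and $K_0$ be the Riccati solution and LQR gain for $(C^\top QC,R)$. Put $S=R+B^\top PB$ and $A_0=A+BK_0$, and let $J^*$ be the optimal average cost. A policy $\pi$ receives the demonstrations and then controls a new run causally, possibly with randomization. Its regret, and the minimax regret on $\mathcal S\subset\Omega$, are
$$
\mathcal R_T(\pi,\omega)=\mathbb E\sum_{t=0}^{T-1}\big(y^\top Qy+u^\top Ru\big)-TJ^*,\qquad
\mathcal R_T^*(\mathcal S)=\inf_\pi\sup_{\omega\in\mathcal S}\mathcal R_T(\pi,\omega).
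$$
The symbol $\lesssim$ hides constants that are independent of $T$ and uniform over the instances under consideration.

For $0\le i\le N$, controller $i$ has state matrix $E_i=E+FK_i$ and impulse response $K_iE_i^jG$, $j\ge0$.

**Assumption 2.1 (*Nondegeneracy*).**

(i) $A$ is invertible, $(A,C)$ is observable, and $(A,b_1)$ is controllable, where $b_1$ is the first column of $B$.

(ii) For $0\le i\le N$, $(E_i,G)$ is controllable and $E_i$ shares no eigenvalue with $E$. For $i\ge1$, $(E_i,K_i)$ is observable. □

This assumption holds almost everywhere (Lemma A.3). It implies that $P\succ0$ and that $A_0=(I+BR^{-1}B^\top P)^{-1}A$ is invertible. The next lemma is the imitation result of [1] in the form we need. It and the following lemma are proved in the Appendix.

**Lemma 2.2 (*Exact imitation*).** Under Assumption 2.1, if $T_s\ge n(l+2)$, the demonstrations almost surely determine
$$
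h=\big(K_iE_i^jG\big)_{1\le i\le N,\ 0\le j<2n}.
$$

**Lemma 2.3 (*Regret and input errors*).** Let $d=u-K_0\hat x$ and $\mathcal D_t=\sum_{j<t}\mathbb E\|d(j)\|^2$. On compact subsets of $\Omega$, $\mathcal R_T\lesssim1+\mathcal D_T$. Near an instance satisfying Assumption 2.1, there are an integer $p$ and constants $c,c'>0$ such that every policy has $\mathcal R_T\ge c\,\mathcal D_{T-p}-c'$ for $T\ge p$.

For estimation we use the state coordinates in which $[\,b_1\ Ab_1\ \cdots\ A^{n-1}b_1\,]=I$. In these coordinates the parameter
$$
\theta=(A,B,C,G,\Sigma,K_1,\dots,K_N)
$$
lies in an affine space. We treat $G$, $\Sigma$ and the $K_i$ as free. Every $\theta$ near a true parameter defines a system through (2), a gain $K_0(\theta)$ and a vector $h(\theta)$, all smoothly. The *controller of $\theta'$* is the filter of $\theta'$ followed by the gain $K_0(\theta')$.

Let $\mu(\theta,\theta')$ list the stationary autocovariances of $\zeta$ at lags $0,\dots,4n$ when system $\theta$ is run by the controller of $\theta'$. This loop has order $2n$. By the Cayley–Hamilton theorem, a derivative or a difference of such covariance sequences vanishes at all lags if it vanishes at these lags.

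We also use two standard facts about a minimal realization $(\mathcal A,\mathcal B,\mathcal C)$ of order $n$. Its first $2n$ Markov parameters determine it up to similarity. A first-order variation that preserves them has the form
$$
(X\mathcal A-\mathcal AX,\ X\mathcal B,\ -\mathcal CX). \tag{3}
$$
The second fact follows by differentiating the factorizations of the Hankel matrix and of its shift.

## III. The separation principle and the regret of transfer

**Theorem 3.1 (*Number of source tasks for logarithmic regret*).** Fix $Q,R\succ0$. For Lebesgue-almost every $\omega^*\in\Omega$ and every sufficiently small closed ball $\mathcal S$ centered at $\omega^*$,
$$
\mathcal R_T^*(\mathcal S)=
\begin{cases}
\Theta(\log T)&\text{if } Nl\ge m,\\
\Theta(\sqrt T)&\text{if } Nl<m,
\end{cases}
$$
as $T\to\infty$, uniformly over demonstration lengths $n(l+2)\le T_s\le\sqrt T$.

A parameter count suggests the threshold. Optimal operation hides $nm$ directions, namely the changes of $(A,B)$ that preserve $A+BK_0$. An expert's controller has $n(m+l)$ parameters, and its unknown gain accounts for $nm$ of them. This leaves $nl$ equations on the plant per expert. The next results make the count precise, and the Appendix completes the proof.

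Define the $m\times Nl$ matrix
$$
\Delta(z)=\begin{bmatrix}(K_1-K_0)(zI-E_1)^{-1}G&\cdots&(K_N-K_0)(zI-E_N)^{-1}G\end{bmatrix}.
$$
Up to a delay, its $i$-th block maps the measurements of expert $i$ to the difference between that expert's action and the optimal target action.

**Assumption 3.2 (*Diversity at the filter poles*).** $\operatorname{Rank}\Delta(\lambda)=m$ for every eigenvalue $\lambda$ of $E$. □

This requires $Nl\ge m$, and it then holds almost everywhere (Lemma A.3).

**Theorem 3.3 (*Identifiability without probing*).** Let $f(\theta,\theta')=(\mu(\theta,\theta'),h(\theta))$, and let $\mathcal J(\theta)$ be its Jacobian in the first argument at $\theta'=\theta$. Under Assumptions 2.1 and 3.2, $\mathcal J(\theta)$ has full column rank.

*Proof.* Let dots denote derivatives along a direction in the kernel. The controller, and hence $K_0$, is held fixed.

*Step 1: the predictions do not change.* The filter that maps $\zeta$ to $e$ is
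$$
Y(z)=[\,0\ \ I\,]-C(zI-A+AGC)^{-1}[\,B\ \ AG\,]. \tag{4}
$$
Let $\Psi$ be the closed-loop map from $e$ to $\zeta$, and let $\Phi=\Psi\Sigma\Psi^*$ be the spectral density of $\zeta$. Then $Y\Psi=I$ and $Y\Phi Y^*=\Sigma$. Since $\dot\mu=0$, we have $\dot\Phi=0$. Hence, on the unit circle,
$$
\dot Y\Psi\Sigma+(\dot Y\Psi\Sigma)^*=\dot\Sigma .
$$
The function $\dot Y\Psi$ is stable and strictly proper. Comparing Fourier coefficients gives $\dot\Sigma=0$ and $\dot Y\Psi=0$.

*Step 2: the hidden directions.* Starting from rest, every sequence $y$ arises from some $e$. Take any $y$, let $\hat x(t+1)=E_0\hat x(t)+Gy(t+1)$, and let $u=K_0\hat x$. The derivative $q$ of the filter state, with $(u,y)$ fixed, obeys
$$
q(t+1)=Eq(t)+(\dot E+\dot FK_0)\hat x(t)+\dot Gy(t+1).
$$
By Step 1,
$$
CAq+\Lambda\hat x=0,\qquad\text{where }\Lambda=\dot CA_0+C(\dot A+\dot BK_0).
$$
The spectra of $E$ and $E_0$ are disjoint, so some $X$ solves $XE_0-EX=\dot E+\dot FK_0$. Then $q-X\hat x$ has state matrix $E$ and input matrix $\dot G-XG$. Therefore
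$$
CA(zI-E)^{-1}(\dot G-XG)+(CAX+\Lambda)(zI-E_0)^{-1}G=0 .
$$
The two terms are strictly proper and have no common pole, so both vanish. The pair $(E,CA)$ is observable because $E=A-GCA$ and $A$ is invertible. The pair $(E_0,G)$ is controllable. Thus $\dot G=XG$ and $\Lambda=-CAX$.

The infinitesimal change of state coordinates generated by $X$ produces these same values of $\dot E+\dot FK_0$, $\dot G$ and $\Lambda$, and it preserves $h$. Subtract it from our direction, so that all three quantities vanish. Since
$$
\dot E+\dot FK_0=(\dot A+\dot BK_0)-\dot GCA_0-G\Lambda,
$$
we obtain $\dot A+\dot BK_0=0$. Then $\dot CA_0=0$, so $\dot C=0$.

*Step 3: the experts exclude these directions.* By $\dot h=0$ and (3), there are matrices $X_i$ with
$$
\dot E_i=X_iE_i-E_iX_i,\qquad X_iG=0,\qquad \dot K_i=-K_iX_i .
$$
We also have $\dot E_i=\dot F(K_i-K_0)+F\dot K_i$. Hence
$$
\dot F(K_i-K_0)=X_iE_i-EX_i,\qquad X_iG=0. \tag{5}
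$$
Choose a basis of complex row vectors $a_1,\dots,a_n$ with $a_jE-\lambda_ja_j\in\operatorname{span}(a_1,\dots,a_{j-1})$, where the $\lambda_j$ are the eigenvalues of $E$. Suppose that $a_1,\dots,a_{j-1}$ annihilate every $X_i$. Then (5) gives
$$
a_jX_i=-a_j\dot F(K_i-K_0)(\lambda_jI-E_i)^{-1}.
$$
Multiplying by $G$ yields $a_j\dot F\Delta(\lambda_j)=0$. By Assumption 3.2, $a_j\dot F=0$, and so $a_jX_i=0$.

By induction, $\dot F=0$ and $X_i=0$. Thus $\dot A$, $\dot B$ and every $\dot K_i$ vanish, and the original direction was the change of coordinates generated by $X$. Our normalization forces $X=0$. ∎

We now turn Theorem 3.3 into a policy. Let $\mathcal S$ be a compact set of instances satisfying both assumptions, and let $\mathcal P$ be the corresponding set of parameters. The policy uses a radius $r$ and a warm-up length $\tau$.

1. *Imitate.* Compute $h$ and pick $\theta^\flat\in\mathcal P$ with $h(\theta^\flat)=h$. At all times, run the filter of $\theta^\flat$ on the applied inputs and measured outputs. Let $u^\flat$ be $K_1^\flat$ times its state.

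2. *Localize.* For $\tau$ steps apply $u=u^\flat+\eta$, with $\eta$ standard Gaussian white noise. Let $\nu(\theta)$ list the stationary autocovariances of $(\zeta,\eta)$ at lags $0,\dots,4n$ in this experiment, and let $\hat\nu$ be their sample values. Let $\theta_0$ minimize $\|\nu(\theta)-\hat\nu\|$ over $\{\theta\in\mathcal P:h(\theta)=h\}$.

3. *Regulate.* Use epochs $k=0,1,\dots$ of length $2^k+4n$. In epoch $k$, let $u^c$ be the output of the controller of $\theta_k$. Its filter state $\tilde x$ starts at zero and is carried across epochs. Apply $u=u^\flat+\operatorname{sat}(u^c-u^\flat)$, where $\operatorname{sat}$ projects onto the ball of radius $T$. From the sample autocovariances $\hat\mu_k$ of the epoch, set
$$
\theta_{k+1}=\operatorname{Proj}\Big[\theta_k+\mathcal J(\theta_k)^\dagger\big((\hat\mu_k,h)-f(\theta_k,\theta_k)\big)\Big], \tag{6}
$$
where $\operatorname{Proj}$ projects onto the ball of radius $r$ around $\theta_0$.

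After the warm-up there is no probing, and each epoch requires one Gauss–Newton step.

**Theorem 3.4 (*Uniform logarithmic regret*).** Let $\mathcal S\subset\Omega$ be compact, let Assumptions 2.1 and 3.2 hold on $\mathcal S$, and let $T_s\ge n(l+2)$. Choose $r$ small enough and $\tau=\lceil c\log T\rceil$ with $c$ large enough, depending only on $\mathcal S,Q,R$. Then the policy above satisfies $\sup_{\omega\in\mathcal S}\mathcal R_T\lesssim\log T$ for all $T\ge2$.

The proof is in the Appendix. Below the threshold, we use the fact that a controller has many observer-based realizations; see [17] for the case of one controller and a fixed plant. We construct a single family of plants that fits all the experts at once.

**Theorem 3.5 (*Hidden plants when $Nl<m$*).** Let Assumption 2.1 hold and let $Nl<m$. Keeping $C$ and $G$ fixed, there is a smooth curve $(A(s),B(s),K_1(s),\dots,K_N(s))$ through the true values at $s=0$ such that $\dot B(0)\ne0$,
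$$
A(s)+B(s)K_0=A+BK_0, \tag{7}
$$
and the impulse response of every source controller is independent of $s$.

*Proof.* Since $\Delta$ has more rows than columns, there is a real polynomial row $g_0(z)$ with coprime entries and $g_0\Delta=0$. Define the polynomial rows
$$
g=g_0\prod_{i=1}^N\det(zI-E_i),\qquad \varphi_i=g\,(K_i-K_0)(E_i-zI)^{-1}.
$$
They satisfy
$$
g\,(K_i-K_0)=\varphi_iE_i-z\varphi_i,\qquad\varphi_iG=0. \tag{8}
$$
Moreover, $g(\lambda)\ne0$ at every eigenvalue $\lambda$ of $E$.

Fix a column vector $a$. For a polynomial row $\psi=\sum_j\psi_jz^j$ and an $n\times n$ matrix $M$, write $\psi[M]=\sum_jM^ja\psi_j$. If $a$ is an eigenvector of $E$, then $g[E]=a\,g(\lambda)\neq0$. Taking its real or imaginary part gives a real $a$ with $g[E]\ne0$.

By the implicit function theorem, the equation $E(s)=E-s\,g[E(s)]K_0$ has a smooth solution near $s=0$. Put
$$
F(s)=F+s\,g[E(s)],\qquad [\,A(s)\ \ B(s)\,]=(I-GC)^{-1}[\,E(s)\ \ F(s)\,].
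$$
Then (7) holds and $\dot B(0)\ne0$. With $X_i=s\,\varphi_i[E(s)]$, equation (8) gives
$$
(F(s)-F)(K_i-K_0)=X_iE_i-E(s)X_i,\qquad X_iG=0 .
$$
Hence $U_i=I+X_i$ satisfies $U_iE_i=E(s)U_i+F(s)K_i$ and $U_iG=G$. Set $K_i(s)=K_iU_i^{-1}$. The new controller $i$ is the old one in the coordinates $U_i$. ∎

The benefit of the demonstrations degrades gradually when the records are inexact.

**Theorem 3.6 (*Noisy records*).** Let $Nl\ge m$ and fix $T_s\ge4n(nl+2)$. Suppose that the experts' outputs are recorded exactly and their inputs are recorded as $u+\sigma\xi$, where $\xi$ is independent standard Gaussian white noise and $\sigma$ is known. For almost every $\omega^*$ and every sufficiently small closed ball $\mathcal S$ centered at it,
$$
\mathcal R_T^*(\mathcal S)=\Theta\big(\log T+\min\{\sigma^2T,\sqrt T\}\big)
$$
as $T\to\infty$, uniformly in $\sigma\in(0,1]$.

**Remark 1 (*No prior bounds*).** The instances satisfying Assumptions 2.1 and 3.2 form an open set. Exhaust it by nested compact sets, and let the set used in Theorem 3.4 grow slowly with $T$. For any prescribed $\beta(T)\to\infty$, this gives policies that use no bounds on the instance. At every such instance, their regret is at most $\beta(T)\log T$ for all large $T$. □

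**Remark 2 (*The role of partial observation*).** If $y=x$, the experts reveal only their gains. At a generic instance, the LQR part of Lemma A.2 keeps all these gains optimal along $(A-s\Gamma K_0,\ B+s\Gamma)$, for any $\Gamma\neq0$. The square-root lower bound in the Appendix then applies with $\hat x=x$, for every $N$. The improvement in Theorem 3.1 comes from the experts' need to filter. □

## IV. Illustrative example

Take the scalar plant $A=B=C=1$ with $W=1$ and $V=2$, so that $G=1/2$. The target weights $Q=1$, $R=2$ give $K_0=-1/2$. One expert uses $Q_1=4$ and $R_1=3$, so that $K_1=-2/3$. Three samples reveal its rule:
$$
u(t+1)=\tfrac16u(t)-\tfrac13y(t+1).
$$
Normalize $C=1$. A candidate $(A,B,G)$ explains this rule only if $K_1=-1/(3G)$ and
$$
(1-G)\Big(A-\frac{B}{3G}\Big)=\frac16. \tag{9}
$$

The models $(A,B,G)=(1+s/2,\ 1+s,\ 1/2)$ with $\Sigma=4$ all generate the same data under the true target controller, yet they call for different gains. On this line the left side of (9) equals $1/6-s/12$. The demonstration therefore forces $s=0$, in agreement with $\Delta(E)=-1/4\neq0$.

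Online data remain necessary. For $G$ near $1/2$, the model $A=1/(2-2G)$, $B=G/(1-G)$ reproduces the rule of every expert of the true plant, with a rescaled gain.

## V. Conclusion

For generic LQG problems with exactly recorded demonstrations, $\lceil m/l\rceil$ source tasks are necessary and sufficient for logarithmic local minimax regret on a new task. No target demonstration and no knowledge of the source costs are needed. Open questions include the shortest sufficient demonstrations, the sharp constants, and the rates at degenerate instances.

## Appendix

### A. Proof of Lemma 2.2

Fix $i$ and put $\kappa=n(l+1)$. The vector $q(t)=(\hat x(t),y(t+1),\dots,y(t+n))\in\mathbb R^\kappa$ satisfies
$$
q(t+1)=\mathcal Aq(t)+\mathcal By(t+n+1).
$$
The pair $(\mathcal A,\mathcal B)$ is controllable, because it is a delay line followed by $(E_i,G)$.

Some sequence $y$ makes $q(0),\dots,q(\kappa-1)$ independent, by the argument of [18]. Start with $q(0)\ne0$. Suppose that $q(0),\dots,q(j)$ span a proper subspace that no choice of the next input can leave. That subspace then contains $\operatorname{Im}\mathcal B$ and is $\mathcal A$-invariant, which contradicts controllability.

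Thus $\det[\,q(0)\cdots q(\kappa-1)\,]$ is a nonzero polynomial in the first $n(l+2)$ outputs. These outputs have a joint density, so the vectors almost surely form a basis.

By observability, the window $(u(t),\dots,u(t+n-1),y(t+1),\dots,y(t+n))$ is an injective linear function of $q(t)$. The input $u(t+n)$ is also linear in $q(t)$. The least-squares map from the recorded windows to the next inputs is therefore exact on every trajectory of the controller. Iterating it gives the impulse response. ∎

### B. Proof of Lemma 2.3

We may assume that the expected cost is finite. Put $\mathcal V_t=\mathbb E\,\hat x(t)^\top P\hat x(t)$. The difference $\mathbb E\,y^\top Qy-\mathbb E\,\hat x^\top C^\top QC\hat x$ is a nonnegative constant independent of the policy. Completing the square gives
$$
\mathcal R_t=\sum_{j<t}\mathbb E\,d(j)^\top Sd(j)+\mathcal V_0-\mathcal V_t ,
$$
which proves the upper bound. Since $\hat x(t+1)=A_0\hat x(t)+Bd(t)+Ge(t+1)$ with $A_0$ stable,
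$$
\mathcal V_t\lesssim1+\mathcal D_t,\qquad\sum_{j<t}\mathbb E\|\zeta(j)\|^2\lesssim t+\mathcal D_t. \tag{10}
$$
The finite-horizon Riccati matrices converge to $P\succ0$. Given $\epsilon>0$, choose $p$ so that the $p$-step matrix exceeds $(1-\epsilon)P$ on a neighborhood of the instance. The last $p$ steps then cost at least $(1-\epsilon)\mathcal V_{T-p}$, so
$$
\mathcal R_T\ge\lambda_{\min}(S)\mathcal D_{T-p}-\epsilon\mathcal V_{T-p}-pJ^*.
$$
Take $\epsilon$ small and use (10). ∎

### C. Proof of Theorem 3.4

**Lemma A.1 (*Identifiability with probing*).** Fix a linear controller of order $n$ with additive probing noise $\eta$. Among the systems (2) that it stabilizes, with $E$ stable and Assumption 2.1(i) satisfied, the map $(A,B,C,G,\Sigma)\mapsto\nu$ is injective and has injective differential.

*Proof.* Write $\zeta=\Psi_\eta\eta+\Psi_ee$. The square matrix $[\Psi_\eta\ \Psi_e]$ is invertible at $z=\infty$, so $\Phi$ is nonsingular almost everywhere. The vector $\nu$ determines $\Phi$. It therefore determines the one-step predictor of $y$, and hence $Y$ and $\Sigma$. The realization in (4) is minimal and $A$ is invertible, so the normalized parameters are determined.

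Now let $\dot\nu=0$. Since $Y\Psi_e=I$ and $Y\Psi_\eta=0$, Step 1 of Theorem 3.3 gives $\dot\Sigma=0$ and $\dot Y\Psi_e=0$. The cross-spectrum of $\zeta$ and $\eta$ is $\Psi_\eta$, so $\dot\Psi_\eta=0$ and hence $\dot Y\Psi_\eta=0$. Thus $\dot Y=0$. Equation (3) and the normalization finish the proof. ∎

We use the Hanson–Wright inequality [19]. For a centered Gaussian vector $g$ whose covariance has bounded norm,
$$
\mathbb P\big(|g^\top Mg-\mathbb E\,g^\top Mg|>a\big)\le2\exp\big(-c\min\{a^2/\|M\|_F^2,\ a/\|M\|\}\big).
$$
For a sample covariance over $L$ steps of a stable Gaussian system, $\|M\|\lesssim1/L$ and $\|M\|_F^2\lesssim1/L$. Starting from rest adds a bias $O(1/L)$. The error therefore has $L^4$ norm $O(L^{-1/2})$, and exceeds any fixed level with probability $O(e^{-cL})$.

Let $\theta$ be the true parameter.

*Step 1: a bound on every run.* The controller $(E_1^\flat,G^\flat,K_1^\flat)$ is similar to that of expert 1, so it stabilizes the plant. The stability is uniform by compactness. The signal $u-u^\flat$ enters this loop as a disturbance of $L^4$ norm $O(T)$. Hence $\sum_{t<T}\|d(t)\|^2$ has $L^2$ norm $O(T^3)$, and an event of probability $O(T^{-6})$ contributes $O(1)$ to $\mathcal D_T$. The warm-up contributes $O(\tau)$.

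*Step 2: localization.* Suppose that $\theta'\in\mathcal P$ has the same $h$ and $\nu$ as $\theta$. By Lemma A.1, the two have the same plant and filter. Their $i$-th experts produce the same $u$, and hence the same $\hat x$, for every $y$. These states span $\mathbb R^n$, so $K_i'=K_i$ and $\theta'=\theta$.

By compactness, $\|\nu(\theta')-\nu(\theta)\|$ is bounded away from zero over all triples $(\theta,\theta',\theta^\flat)$ with equal $h$ and $\|\theta'-\theta\|\ge r$. For a suitable $\tau=O(\log T)$, the event $\mathcal G=\{\|\theta_0-\theta\|\le r\}$ therefore fails with probability $O(T^{-6})$.

*Step 3: estimation.* Consider the policy without saturation, driven by the same noise, and multiply all random variables by the indicator of $\mathcal G$. On $\mathcal G$, every $\theta_k$ is within $2r$ of $\theta$. The state matrix of $(\hat x,\tilde x)$ then stays within $O(r)$ of a fixed stable matrix, whose spectrum is that of $A_0$ and $E$. For small $r$, all these matrices contract in one norm. Thus $\hat x$, $\tilde x$ and $\zeta$ have moments of every order bounded uniformly in time.

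Given the past, the signal in epoch $k$ is a Gaussian response from rest plus a geometrically decaying transient. The transient changes $\hat\mu_k$ by $O(2^{-k})$ in $L^4$. Hence
$$
\|\hat\mu_k-\mu(\theta,\theta_k)\|_{L^4}\lesssim2^{-k/2}.
$$

For later use, allow (6) to use an estimate $\hat h$, computed from the demonstrations, with $\|\hat h-h\|_{L^4}\le\varepsilon$. In the present theorem $\varepsilon=0$. By Theorem 3.3 and compactness, $\mathcal J^\dagger$ is a bounded left inverse of $\mathcal J$ near $\mathcal P$. The projection is nonexpansive and fixes $\theta$. Taylor's theorem gives
$$
\|\theta_{k+1}-\theta\|\le c\big(\|\hat\mu_k-\mu(\theta,\theta_k)\|+\|\hat h-h\|+\|\theta_k-\theta\|^2\big).
$$
Choose $r$ with $2cr\le1/2$. Then $c\|\theta_k-\theta\|^2\le\frac12\|\theta_k-\theta\|$, and iteration yields
$$
\|\theta_k-\theta\|_{L^4}\lesssim2^{-k/2}+\varepsilon .
$$

*Step 4: regret.* The error $\tilde x-\hat x$ has the stable state matrix $E$. In epoch $k$, its input is bounded by a constant times
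$$
\|\theta_k-\theta\|\,\big(\|\tilde x(t)\|+\|u(t)\|+\|y(t+1)\|\big).
$$
Also $d=(K_0(\theta_k)-K_0)\tilde x+K_0(\tilde x-\hat x)$. Let $k(t)$ be the epoch containing $t$. The Cauchy–Schwarz inequality gives
$$
\sum_{\tau\le t<T}\mathbb E\|d(t)\|^2\lesssim1+\sum_{\tau\le t<T}\|\theta_{k(t)}-\theta\|_{L^4}^2\lesssim\log T+\varepsilon^2T. \tag{11}
$$

Finally, $u^\flat$ is a stable filter of $\zeta$, so $u^c-u^\flat$ has a bounded seventh moment. On $\mathcal G$, its norm exceeds $T$ at some $t<T$ with probability $O(T^{-6})$. Otherwise the saturated and unsaturated runs coincide. Step 1 and Lemma 2.3 complete the proof. ∎

### D. Proof of Theorem 3.1

The lower bounds use two further conditions.

(iii) $B$ and $C$ have full rank. Each of $CG$ and $K_iA^{-1}B$, $i\ge1$, has simple eigenvalues.

(iv) The target gain has nonzero derivative at $s=0$ along the curve
$$
C(s)=(1+s)C,\qquad[\,A(s)\ \ B(s)\,]=(I-GC(s))^{-1}[\,E\ \ F\,]. \tag{12}
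$$

The next lemma is a local form of inverse optimality, in the spirit of [20].

**Lemma A.2 (*Nearby gains remain optimal*).** Under (i) and (iii), every tuple $(A,B,C,G,K_1,\dots,K_N)$ near the true one comes from an instance. This instance depends smoothly on the tuple and is the true instance at the true tuple. Its $\Sigma$ depends only on $CG$.

*Proof.* Consider one source task and drop its index from $K,Q,R,P,S$. With $H=A^{-1}B$ and $M=A^\top PA$, its Riccati equations are equivalent to
$$
H^\top M=-SK,\quad R=S+SKH,\quad Q=A^{-\top}MA^{-1}-M+K^\top SK. \tag{13}
$$
The matrix $SKH$ is symmetric, so the simple eigenvalues of $KH$ are real. Near the true tuple we can write $KH=U^{-1}\Lambda U$ smoothly, with $\Lambda$ diagonal. At the true tuple, symmetry gives $S=U^\top DU$ with $D$ diagonal. Define $S$ nearby by this formula, with $D$ fixed. Then $SKH$ remains symmetric.

Let $M_*$ be the true value of $M$ and put $Z=-SK-H^\top M_*$. Since $ZH$ is symmetric, the symmetric matrix
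$$
M=M_*+H^{\dagger\top}Z+Z^\top H^\dagger-H^{\dagger\top}ZHH^\dagger
$$
solves the first equation in (13). Define $R$ and $Q$ by the other two. By continuity they are positive definite and $A+BK$ is stable. Hence $K$ is their LQR gain.

For the filter, apply the same argument to $(A^\top,C^\top)$ with gain $-(AG)^\top$. There $(Q,R,S)=(W,V,\Sigma)$ and $KH=-(CG)^\top$. ∎

**Lemma A.3 (*Genericity*).** Conditions (i)–(iv) hold almost everywhere in $\Omega$. So does Assumption 3.2 when $Nl\ge m$.

*Proof.* The set $\Omega$ is connected, because $A$ can be scaled to zero inside it. Stabilizing Riccati solutions are real analytic, by the implicit function theorem. Each condition follows from the nonvanishing of analytic functions, such as minors, resultants and discriminants. It suffices to show, one condition at a time, that these functions are not identically zero.

This is clear for (i) and for the ranks of $B$ and $C$. For the rest of (iii), take $A$ invertible with $\|A\|<1$ and $B$ of full rank. For any $R_i\succ0$, the identity solves the Riccati equation for some $Q_i\succeq I-A^\top A\succ0$. Then
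$$
K_iA^{-1}B=-(R_i+B^\top B)^{-1}B^\top B,
$$
which has simple eigenvalues for a suitable $R_i$. The filter is dual.

By Lemma A.2, at almost every instance $G$ and $K_1,\dots,K_N$ can vary in an open set with $(A,B,C)$ fixed. The remaining conditions are rational in these gains. It is thus enough to meet each one with arbitrary gains, for all $(A,B,C)$ in some open set.

Take $A=\operatorname{diag}(\lambda_j)$ with distinct $\lambda_j\in(0,1)$. Let the first column of $B$ be all ones and the first row of $C$ be $\epsilon$ times all ones, with the other entries zero. Expanding the target Riccati equation gives
$$
(BK_0)_{jj}=-\epsilon^2Q_{11}(R^{-1})_{11}\sum_k\frac{\lambda_j}{1-\lambda_k\lambda_j}+O(\epsilon^4).
$$
For small $\epsilon>0$, the matrix $A_0$ therefore has simple eigenvalues, none shared with $A$, and $dK_0/d\epsilon\ne0$. These properties persist for nearby $(A,B,C)$.

The choice $G=0$, $K_i=K_0$ now gives (iv) and the disjoint spectra in (ii). With $K_i=K_0$, the pair $(E_i,G)$ is controllable exactly when $(A_0,G)$ is, and this holds for some $G$. With $G=0$, the pair $(E_i,K_i)$ is observable exactly when $(A,K_i)$ is, and this holds for some $K_i$.

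For Assumption 3.2, fix an instance satisfying (i)–(iii), so that $G$ has rank $l$. Let $\delta(z)$ be the determinant of the first $m$ columns of $\Delta(z)\prod_{i\ge1}\det(zI-E_i)$. For an eigenvalue $\lambda$ of $E$ and $K_i=K_0+\epsilon Z_i$,
$$
\Delta(\lambda)=\epsilon\big[Z_i(\lambda I-E_0)^{-1}G\big]_{i=1}^N+O(\epsilon^2).
$$
With complex $Z_i$, the bracket can be any $m\times Nl$ matrix. Hence each $\delta(\lambda)$ is a nonzero polynomial in the source gains. So is the resultant $\prod_\lambda\delta(\lambda)$, which therefore cannot vanish on a real open set. ∎

Fix $\omega^*$ as in Lemma A.3. For two nearby instances $\omega,\omega'$, compute $\hat x,d$ and $\hat x',d'$ from the same data. For a time interval $\mathcal I$, put $L=\sum_{\mathcal I}\|d\|^2$ and $L'=\sum_{\mathcal I}\|d'\|^2$.

**Lemma A.4 (*Two-point bound*).** Suppose that $|\mathcal I|\ge2n$ and that $\sum_{\mathcal I}\|\hat x'-\hat x\|^2\le L$ for all data. Suppose also that the laws of the data up to the end of $\mathcal I$, including the demonstrations, have Kullback–Leibler divergence at most $1/8$. Then
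$$
\mathbb E_\omega L+\mathbb E_{\omega'}L'\gtrsim\|K_0'-K_0\|^2\,|\mathcal I|.
$$

*Proof.* On $\mathcal I$, let $x^\circ(t+1)=A_0x^\circ(t)+Ge(t+1)$, starting from the same value as $\hat x$. Then $\sum_{\mathcal I}\|\hat x-x^\circ\|^2\lesssim L$. Since $d-d'=(K_0'-K_0)\hat x+K_0'(\hat x'-\hat x)$,
$$
\sum_{\mathcal I}\|(K_0'-K_0)x^\circ\|^2\lesssim L+L'.
$$
The pair $(A_0,G)$ is controllable. Under $\omega$, after the first $n$ steps, each $x^\circ(t)$ is thus conditionally Gaussian with covariance bounded below. For small $c$,
$$
\mathbb P_\omega\big(\|(K_0'-K_0)x^\circ(t)\|<c\|K_0'-K_0\|\big)\le1/8 .
$$
By Markov's inequality, with probability at least $3/4$ this event occurs at no more than half of these times. In that case $L+L'\ge2a$, for a deterministic $a\gtrsim\|K_0'-K_0\|^2|\mathcal I|$.

Pinsker's inequality bounds the total variation distance by $1/4$. Hence $\mathbb P_\omega(L\ge a)+\mathbb P_{\omega'}(L'\ge a)\ge1/2$, which proves the claim. ∎

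We need one bound on divergences. Along a smooth curve of instances, $\Sigma$ and the stable predictor (4) are Lipschitz in $s$. For a run of length $t$ under a common policy, the chain rule gives
$$
\mathrm{KL}\lesssim|s-s'|^2\sum_{j<t}\big(1+\mathbb E\|\zeta(j)\|^2\big). \tag{14}
$$
In particular, if the source controllers are constant along the curve, the demonstrations contribute $O(|s-s'|^2T_s)$.

*Square-root lower bound for $Nl<m$.* Use Lemma A.2 to lift the curve of Theorem 3.5 to $\Omega$. Along it, $C$, $G$ and $\Sigma$ are constant. The target gain $K$ satisfies
$$
RK+B^\top P(A+BK)=0,\qquad P=C^\top QC+K^\top RK+(A+BK)^\top P(A+BK).
$$
Differentiating at $s=0$ and using (7) gives $\dot P=A_0^\top\dot PA_0$, so $\dot P=0$. As in [5], it follows that
$$
\dot K=-S^{-1}\dot B^\top PA_0\ne0 .
$$

Compare $\omega=\omega(0)$ with $\omega'=\omega(s)$. By (7),
$$
(\hat x'-\hat x)(t+1)=E'(\hat x'-\hat x)(t)+(F'-F)d(t).
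$$
The output predictions differ by $CA'(\hat x'-\hat x)+C(B'-B)d$. On $\mathcal I=[0,T-p)$, both differences have energy $O(s^2L)$. The total divergence is therefore
$$
O\big(s^2(T_s+\mathcal D_{T-p}(\omega))\big). \tag{15}
$$
If $\mathcal D_{T-p}(\omega)>\sqrt T$, Lemma 2.3 gives the bound. Otherwise take $s=cT^{-1/4}$ with $c$ small. Lemma A.4 gives $\mathcal D_{T-p}(\omega)+\mathcal D_{T-p}(\omega')\gtrsim\sqrt T$, and Lemma 2.3 applies again.

*Logarithmic lower bound for every $N$.* Lift the curve (12), keeping $G$ and the source gains fixed. The filter and all source controllers are then constant. By (iv), $\|K_0(s)-K_0(s')\|\gtrsim|s-s'|$ on an interval $[0,s_0]$ whose instances lie in $\mathcal S$. We may assume that $\mathcal D_{T-p}\le\log T$ on this interval, since otherwise Lemma 2.3 gives the bound.

Consider the intervals $\mathcal I_k=[2^k,2^{k+1})\subset[\sqrt T,T-p)$, and put $\ell_k(s)=\mathbb E_{\omega(s)}\sum_{\mathcal I_k}\|d\|^2$. For $s'=s+c2^{-k/2}$ with $c$ small, (10) and (14) bound the divergence by $1/8$. Lemma A.4 gives $\ell_k(s)+\ell_k(s')\gtrsim1$. Integrating over $s\in[0,s_0/2]$ yields
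$$
\int_0^{s_0}\ell_k(s)\,ds\gtrsim1 .
$$
There are order $\log T$ such intervals. Summing over them shows that some $s$ has $\mathcal D_{T-p}\gtrsim\log T$, and Lemma 2.3 applies.

*Upper bounds.* For $Nl\ge m$, apply Theorem 3.4, whose assumptions are open conditions.

For any $N$, the following policy has regret $O(\sqrt T)$. Let $\theta^*$ be the parameter of $\omega^*$. Run its controller with additive probing for $\tau=\lceil\sqrt T\rceil$ steps. By Lemma A.1, $\nu$ is bi-Lipschitz in $(A,B,C,G,\Sigma)$ on a small ball. The minimum-distance estimate in that ball therefore has $L^4$ error $O(\tau^{-1/2})$. Use its controller for the remaining time. The first inequality in (11) gives regret $O(\tau+T/\tau)=O(\sqrt T)$. ∎

### E. Proof of Theorem 3.6

*Upper bound.* The rate $\sqrt T$ is attained above without demonstrations. It remains to attain $\log T+\sigma^2T$.

Fit the source controllers to the records by least squares over $\mathcal P$, and let $\hat h$ be the resulting Markov parameters. Since the true parameter is feasible, the fitted and true inputs differ by at most $2\sigma\|\xi\|$ in Euclidean norm.

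For each expert, write the difference between the fitted and true transfer functions as $\mathcal M(z^{-1})/\alpha(z^{-1})$. Here $\deg\mathcal M<2n$, and the scalar polynomial $\alpha$ has degree at most $2n$, bounded coefficients and constant term one. The controllers start at rest, so filtering by $\alpha$ gives $\|\mathcal M*y\|\lesssim\sigma\|\xi\|$ on $[0,T_s)$. The error in this expert's Markov parameters is $O(\|\mathcal M\|)$.

Let $\mathcal Y$ have as columns $2nl+4$ disjoint windows of $y$, each of length $2n$. Then
$$
\|\mathcal M\|\lesssim\sigma\|\xi\|\,\|\mathcal Y^\dagger\|_F .
$$
The density of $\mathcal Y$ is at most a constant times that of a matrix with independent, identically distributed Gaussian entries. The quantity $\|\mathcal Y^\dagger\|_F^2$ is the sum of the inverse squared distances of each row from the span of the other rows. For such a Gaussian matrix, each squared distance is a scaled $\chi^2_5$ variable, so $\mathbb E\|\mathcal Y^\dagger\|_F^4<\infty$. Since $\xi$ is independent of $y$, we obtain $\|\hat h-h\|_{L^4}\lesssim\sigma$.

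Take $\mathcal S$ small enough that $\mathcal P$ lies within $r$ of $\theta^*$. Run step 3 of the policy from time zero, using $\hat h$ and $\theta_0=\theta^*$, without saturation. Equation (11) and Lemma 2.3 give regret $O(\log T+\sigma^2T)$.

*Lower bound.* Independent recording noise cannot increase divergences, so the logarithmic lower bound persists.

For the other term, fix $\Gamma\ne0$ and lift $(A-s\Gamma K_0,\ B+s\Gamma)$ by Lemma A.2, keeping $C$, $G$ and the source gains fixed. This curve satisfies (7). The demonstrated outputs form a nondegenerate Gaussian vector of fixed dimension, with covariance smooth in $s$. Given these outputs, the mean of the recorded inputs changes by $O(|s|\|y\|)$. Hence (15) is replaced by
$$
O\big(s^2(\sigma^{-2}+\mathcal D_{T-p}(\omega))\big).
$$
If $\mathcal D_{T-p}(\omega)>\sqrt T$, Lemma 2.3 gives the bound. Otherwise take $s=c\min\{\sigma,T^{-1/4}\}$ with $c$ small. Lemmas A.4 and 2.3 give regret at least $c'\min\{\sigma^2T,\sqrt T\}-O(1)$. Combining this with the logarithmic bound proves the theorem. ∎
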